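# LIMITS OF VARIANCE PENALTIES FOR NORMAL MIXTURES, AND A UNIFORMLY CONSISTENT PENALIZED MLE

Claude

*Autonomous unpublished manuscript*

Running Title: Uniform Consistency in Normal Mixtures

A suitable penalty on the component variances makes the maximum likelihood estimator consistent at each fixed normal mixture. We show that this cannot be improved to uniform consistency in Hellinger distance when the model has $p\ge3$ components, whatever function of the weights, the variances and the data is used as the penalty. If the standard deviations may differ by a factor $e^R$, with $R\ge C\log n$ and $p\le n/C$, the best worst-case squared error such penalties can achieve is of order $\min(1,pR/n)$. We find the sharp threshold for how strongly a successful penalty must depend on the component means. The threshold is attained by a penalty built from a minimum spanning tree of the components. The resulting estimator is equivariant and has no tuning constant. For $p\le n$, its squared error is $O(p\log n/n)$ uniformly over all univariate normal mixtures with at most $p$ components. It is asymptotically efficient when the order is correctly specified.

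*AMS 2000 subject classifications.* Primary 62F12; secondary 62C20, 62F10.

*Keywords and phrases.* Equivariant estimation, Hellinger distance, minimum spanning tree, normal mixture, penalized likelihood, uniform consistency.

## 1. Introduction.

Let $\phi$ be the standard normal density and let $\phi(x;\theta,\sigma)=\sigma^{-1}\phi((x-\theta)/\sigma)$. A normal mixture in mean and variance has density
$$f(x;G)=\sum_{j=1}^k\pi_j\phi(x;\theta_j,\sigma_j),\qquad \pi_j\ge0,\quad\sum_j\pi_j=1,\quad\sigma_j>0 .$$
We identify $G$ with the list of triples $(\pi_j,\theta_j,\sigma_j)$. We write $k(G)$ for its length and $\Gamma_p$ for the set of all lists with $k(G)\le p$. The observations $X_1,\dots,X_n$ are independent with density $f_0=f(\cdot;G_0)$. Error is measured by the squared Hellinger distance
$$h^2(G,G_0)=\frac12\int\Big\{\sqrt{f(x;G)}-\sqrt{f_0(x)}\Big\}^2dx .$$

The log-likelihood $l_n(G)=\sum_i\log f(X_i;G)$ is unbounded on $\Gamma_p$ for $p\ge2$, because a component can collapse onto an observation. The usual remedy is to maximize
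$$pl_n(G)=l_n(G)+p_n(G),$$
where the penalty $p_n$ takes values in $[-\infty,\infty)$. We call $G$ a penalized maximum likelihood estimator (PMLE) if $pl_n(G)$ is finite and within $1/n$ of the supremum. A constraint is the special case of a penalty with values $0$ and $-\infty$.

Hathaway (1985) obtained consistency by constraining the ratios of the scales. Following Ciuperca, Ridolfi and Idier (2003), Chen, Tan and Zhang (2008) proved strong consistency and efficiency for a class of penalties $\sum_j\tilde p_n(\sigma_j)$. They argued for penalties on the ground that no true parameter is excluded, and they stressed invariance. Tanaka and Takemura (2006) allowed a floor $\exp(-n^d)$, $0<d<1$, on the scales. Tanaka (2009) treated penalties and constraints on their ratios. Chen (2017) reviews the subject. Ranalli, Lindsay and Hunter (2020) use invariance to obtain a bounded marginal likelihood.

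These consistency theorems fix $G_0$ before letting $n$ grow. The uniform bounds for likelihood methods that we know of restrict the range of the parameters; see Genovese and Wasserman (2000), Ghosal and van der Vaart (2001) and Maugis and Michel (2011). The estimation problem itself needs no such restriction. The $\rho$-estimators of Baraud, Birgé and Sart (2017) have squared error $p/n$, up to logarithms, on all of $\Gamma_p$ (Lecestre, 2023). Compton and Li (2026) obtain Hellinger guarantees for minimum-distance estimators. It is therefore natural to ask whether some variance penalty also works on all of $\Gamma_p$ at once.

The answer is no for $p\ge3$. Suppose that the truth has one wide component and two very narrow, overlapping ones. An accurate fit has two narrow components. Move one of them onto an observation from the wide component. The other still covers the narrow cluster, so the loss in log-likelihood is $O(n)$. The gain is about the logarithm of the scale ratio, which can be arbitrarily large. A variance penalty does not change under this move.

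Let $\Gamma_p(R)$ consist of the $G\in\Gamma_p$ with all means in $[-2,2]$ and all scales in $[e^{-R},1]$. Our results are as follows.

1. Let $3\le p\le n/C$ and $R\ge C\log n$. Every penalty that ignores the means has worst-case squared error at least $c\min(1,pR/n)$ on $\Gamma_p(R)$, and this order is attained. The same lower bound holds for posterior modes under fixed i.i.d. priors on the components (Theorem 1).
2. For fixed $p\ge3$, uniform consistency requires the penalty to vary with the means by $(p-2)\log(\sigma_{\max}/\sigma_{\min})$, in a sense made precise below. The coefficient $p-2$ is sharp (Theorem 2).
3. A spanning tree penalty has squared error $O(p\log n/n)$ on all of $\Gamma_p$, for $p\le n$. This is the minimax order for $2\le p\le n^{1-\epsilon}$. With an added term proportional to $k(G)\log n$, the estimator needs no bound on the order (Theorem 3). At the correct order, the tree penalty retains strong consistency and efficiency (Theorem 4).

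The lower bounds do not contradict the pointwise theorems, since the unfavourable $G_0$ changes with $n$. For fixed $p$, our examples of inconsistency have exponentially large scale ratios. The loss of the optimal rate begins as soon as the ratio exceeds every power of $n$.

Section 2 collects four lemmas. Section 3 proves the lower bounds, Section 4 the upper bounds, and Section 5 asymptotic normality. Throughout, $c$ and $C$ are positive absolute constants that may change from line to line. A statement holds with probability at least $\alpha$ if it holds on a measurable event of at least that probability.

## 2. Technical Lemmas.

Since $|u|^r\phi(u)\le1$ for $r=0,1,2,3$, we have
$$\phi(x;\theta,\sigma)\le\min\Big\{\frac1\sigma,\ \frac1{|x-\theta|},\ \frac{\sigma}{|x-\theta|^2},\ \frac{\sigma^2}{|x-\theta|^3}\Big\}.\tag{1}$$
For pairs $z=(\theta,\sigma)$ and $z'=(\theta',\sigma')$, put
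$$d(z,z')=\max\{\sigma,\sigma',|\theta-\theta'|\}.$$
For a list $Z=(z_1,\dots,z_k)$, define
$$M(Z)=\min_{\mathcal T}\sum_{\{i,j\}\in\mathcal T}\log d(z_i,z_j),\qquad T(Z)=M(Z)-\sum_{j=1}^k\log\sigma_j.\tag{2}$$
The minimum is over spanning trees on $\{1,\dots,k\}$, and $M=0$ if $k=1$. We write $M(G)$ and $T(G)$ for these quantities at the pairs $(\theta_j,\sigma_j)$ of $G$. The *tree penalty* is $p_n(G)=-T(G)$.

For distinct real numbers $x=(x_1,\dots,x_m)$, define $M(x)$ in the same way, with edge weights $\log|x_i-x_j|$. The first lemma shows that $T$ controls the likelihood of any set of points.

**Lemma 1.**

1. *Repeating entries of $Z$ does not change $T(Z)$.*
2. *If $k(G)=k$ and $x_1,\dots,x_m$ are distinct, then*
$$\sum_{i=1}^m\log f(x_i;G)\le T(G)-M(x)+m\log(k+1).$$

**Proof.** **1.** Join $i$ and $j$ when $d(z_i,z_j)\le r$, and let $\Omega_Z(r)$ be the number of connected classes. By Kruskal's (1956) construction, a minimum spanning tree has exactly $\Omega_Z(r)-1$ edges with $d>r$. Hence, for all small $r_0$ and large $r_1$,
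$$M(Z)=(k-1)\log r_0+\int_{r_0}^{r_1}\{\Omega_Z(r)-1\}\frac{dr}r.\tag{3}$$
An index with $\sigma_j>r$ is isolated. Let $N_Z(r)$ count the classes formed by the other indices. Subtracting
$$\sum_j\log\sigma_j=k\log r_0+\int_{r_0}^{r_1}\#\{j:\sigma_j>r\}\frac{dr}r$$
from (3) gives
$$T(Z)=\int_{r_0}^{r_1}N_Z(r)\frac{dr}r-\log r_1.\tag{4}$$
Repetitions do not change $N_Z$, so the claim follows.

**2.** For each $i$, choose $j(i)$ to maximize $\phi(x_i;\theta_j,\sigma_j)$, and put $D_i=\max\{\sigma_{j(i)},|x_i-\theta_{j(i)}|\}$. By (1), $f(x_i;G)\le1/D_i$.

If $D_i\le r$, then $j(i)$ lies in one of the classes counted by $N_G(r)$. Two such points $x_i$ assigned to the same class are at most $r+(k-1)r+r$ apart. Define $\Omega_x$ like $\Omega_Z$, using the distances $|x_i-x_j|$. Then
$$\Omega_x((k+1)r)\le N_G(r)+\#\{i:D_i>r\}.$$
Integrate against $dr/r$ over $[r_0,r_1]$, and use (3) for $x$ and (4) for $G$. The terms in $r_0$ and $r_1$ cancel, leaving
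$$M(x)-(m-1)\log(k+1)\le T(G)+\sum_i\log D_i .$$
This implies the claim. □

In the next two lemmas, $n\ge2$, $G_0$ has $q\le n$ components $(\pi_{j0},\theta_{j0},\sigma_{j0})$, and $\eta=n^{-10}$. We generate each observation by first drawing its component. Let $\zeta_i=(m_i,s_i)$ be the mean and scale of the component that produced $X_i$. A component is *occupied* if it produced an observation. Let $G^*$ be obtained from $G_0$ by deleting the unoccupied components and renormalizing the weights.

**Lemma 2.** *With probability at least $1-Cn^{-3}$, for all $i$ and all $i'\ne i$,*
$$|X_i-X_{i'}|\ge\eta\, d(\zeta_i,\zeta_{i'}),\qquad s_if_0(X_i)\ge\eta,\qquad|X_i-m_i|\le ns_i,\tag{5}$$
*and*
$$l_n(G^*)\ge l_n(G_0)-q\log2-3\log n.\tag{6}$$

**Proof.** Condition on the labels and put $d=d(\zeta_i,\zeta_{i'})$. By (1), the normal density of $X_i-X_{i'}$ is at most $2/d$ on $[-\eta d,\eta d]$. So the first inequality fails for a given pair with probability at most $4\eta$.

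The second inequality fails for a given $i$ with probability at most
$$\sum_j\int\pi_{j0}\phi(u)\,I\{\pi_{j0}\phi(u)<\eta\}\,du\le q\sqrt\eta\int\sqrt\phi\le3n^{-4}.$$
The third fails with probability at most $3n^{-4}$, by the fourth moment. A union bound gives (5).

For $S\subset\{1,\dots,q\}$, let $f_S$ be the sum of the terms of $f_0$ with $j\in S$, and let $\rho_S=\prod_i f_S(X_i)/f_0(X_i)$. This is the conditional probability, given the sample, that all labels lie in $S$. Hence
$$P\{S\text{ is the occupied set},\ \rho_S\le t\}\le t.$$
Take $t=2^{-q}n^{-3}$ and sum over $S$. Since $f(\cdot;G^*)\ge f_S$ for the occupied set $S$, (6) follows. □

Chen, Tan and Zhang (2008) control collapsing components by counting the observations near them. The next lemma uses that idea, with nearness measured on the scale of the component that produced each observation. Its last step is the usual combination of brackets and Hellinger affinities; see Barron and Cover (1991) and Wong and Shen (1995).

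**Lemma 3.** *With probability at least $1-Cn^{-3}$, (5), (6) and the following all hold. For every $k$ and every $G$ with $k(G)=k$, there is a set $B$ of at most $k+q$ indices, containing an observation from each occupied component, such that*
$$\sum_{i\notin B}\log\frac{f(X_i;G)}{f_0(X_i)}\le-2nh^2(G,G_0)+C(k+q)\log n.\tag{7}$$

**Proof.** Call $(\theta,\sigma)$ *regular* if, for some $j\le q$,
$$\eta^5\le\sigma/\sigma_{j0}\le\eta^{-2},\qquad|\theta-\theta_{j0}|\le2\eta^{-2}\sigma_{j0}.$$

*Step 1.* Say that $(\theta,\sigma)$ *reaches* $X_i$ if $s_i\phi(X_i;\theta,\sigma)>\eta^2$. We claim that, under (5), an irregular pair reaches at most one observation.

If it reaches $X_i$, then $\max\{\sigma,|X_i-\theta|\}<\eta^{-2}s_i$ by (1), and so $|\theta-m_i|\le2\eta^{-2}s_i$. Irregularity then forces $\sigma<\eta^5s_i$. By (1) again,
$$|X_i-\theta|^2<\sigma s_i/\eta^2<\eta^3s_i^2,$$
so $|X_i-\theta|<\eta s_i/2$. Two such observations would violate the first inequality in (5).

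Let $B$ consist of the observations reached by irregular components of $G$, together with one observation from each occupied component. For $i\notin B$, the irregular components contribute at most $\eta^2/s_i\le\eta f_0(X_i)$ to $f(X_i;G)$.

*Step 2.* There is a nonrandom family $\mathcal B$ of at most $n^C$ nonnegative functions, including $0$, with the following property. For each regular $(\theta,\sigma)$ and each $\pi\in[0,1]$, some $b\in\mathcal B$ satisfies
$$b\ge\pi\phi(\cdot;\theta,\sigma),\qquad\int b\le\pi+\eta.$$
To construct it, put $\epsilon=\eta/4$. For each $j\le q$, take a geometric grid of scales with ratio $1+\epsilon$ and a grid of means with mesh $\epsilon\eta^5\sigma_{j0}$. At most $n^C$ grid pairs suffice to give each regular pair a neighbour $(\theta',\sigma')$ with $1+\epsilon\le\sigma'/\sigma\le(1+\epsilon)^2$ and $|\theta-\theta'|\le\epsilon\sigma$. Then
$$\sup_x\frac{\phi(x;\theta,\sigma)}{\phi(x;\theta',\sigma')}=\frac{\sigma'}\sigma\exp\Big\{\frac{(\theta-\theta')^2}{2(\sigma'^2-\sigma^2)}\Big\}\le(1+\epsilon)^2e^{\epsilon/4}\le1+3\epsilon .$$
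Take $b=\pi'\phi(\cdot;\theta',\sigma')$, where $\pi'$ is $(1+3\epsilon)\pi$ rounded up to a multiple of $\epsilon$.

*Step 3.* For $b_1,\dots,b_k\in\mathcal B$, put $\bar f=\eta f_0+\sum_jb_j$ and $A=\int(\bar ff_0)^{1/2}$. For any fixed index set $B$, Markov's inequality shows that
$$\frac12\sum_{i\notin B}\log\frac{\bar f(X_i)}{f_0(X_i)}\le(n-|B|)\log A+k\log(2|\mathcal B|)+(|B|+3)\log n\tag{8}$$
fails with probability at most $(2|\mathcal B|)^{-k}n^{-|B|-3}$. Summing, (8) holds simultaneously for all $k$, all $b_j$ and all $B$, outside an event of probability at most $en^{-3}$.

Given $G$, take $b_j$ from Step 2 for the regular components and $b_j=0$ for the others. Take $B$ from Step 1. Then $f(X_i;G)\le\bar f(X_i)$ for $i\notin B$. Also $\int\{\bar f-f(\cdot;G)\}_+\le(k+1)\eta$, so
$$A\le1-h^2(G,G_0)+\sqrt{(k+1)\eta}.$$
Thus $(n-|B|)\log A\le-nh^2(G,G_0)+|B|+k$, and (8) gives (7). □

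The last lemma is used for the lower bounds. Put $\psi_\ell(y)=\ell^{-1}\sum_{a=1}^\ell\phi(y-a)$.

**Lemma 4.** *For all positive integers $\ell$ and $K$, there is $L=L(\ell,K)\ge1$ with the following property. Suppose that $g=\sum_{j=1}^K\alpha_j\phi(\cdot;\mu_j,\tau_j)$, with arbitrary $\alpha_j\ge0$, satisfies*
$$\int_{-L}^L(\sqrt g-\sqrt{\psi_\ell})^2\le1/L .$$
*Then for each $a=1,\dots,\ell$, there is a $j$ with*
$$\frac1{2K\ell}<\alpha_j<2,\qquad|\mu_j-a|<\frac12,\qquad\frac12<\tau_j<2 .$$

**Proof.** Otherwise there are counterexamples $g_L$ with $L\to\infty$. They converge to $\psi_\ell$ in $L^1$ on bounded sets. Pass to a subsequence along which the $j$th term converges vaguely to a measure $\nu_j$, and $\mu_j$ and $\tau_j$ converge in the extended sense. The $\nu_j$ add up to $\psi_\ell(y)\,dy$, so they are finite and have no atoms.

Suppose that $\nu_j\ne0$. There are three degenerate cases to exclude.

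- If $|\mu_j|\to\infty$, the term is eventually monotone on each bounded interval. Then $\nu_j(J+t)\ge\nu_j(J)$ for all bounded intervals $J$ and all $t$ of one sign, which contradicts finiteness.
- If $\mu_j$ is bounded and $\tau_j\to\infty$, then $\nu_j$ is translation invariant, which again contradicts finiteness.
- If $\mu_j$ is bounded and $\tau_j\to0$, then $\alpha_j$ is bounded and $\nu_j$ is an atom.

Hence $(\alpha_j,\mu_j,\tau_j)$ has a finite limit with positive weight and scale. Distinct normal densities are linearly independent (Teicher, 1963; Yakowitz and Spragins, 1968). So the terms with $(\mu_j,\tau_j)\to(a,1)$ have limiting weights adding up to $1/\ell$. One of these weights lies in $[1/(K\ell),1]$. The conclusion therefore holds for large $L$ in the subsequence, a contradiction. □

## 3. Lower bounds for the PMLE.

We call a PMLE *uniformly consistent* on $\Gamma_p$ if, for each $\epsilon>0$, the probability that it exists and has $h^2\le\epsilon$ tends to one uniformly in $G_0\in\Gamma_p$.

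### 3.1 Conditions on penalty functions.

We first consider penalties of either of the following forms.

**S.** $p_n(G)=u_n(\pi_1,\dots,\pi_k,\sigma_1,\dots,\sigma_k;X_1,\dots,X_n)$.

**I.** $p_n(G)=u_n(\pi_1,\dots,\pi_k;X_1,\dots,X_n)+\sum_jv_n(\theta_j,\sigma_j)$, with $v_n$ nonrandom.

The functions $u_n$ and $v_n$ are arbitrary, with values in $[-\infty,\infty)$.

Form S includes every penalty satisfying condition C1 of Chen, Tan and Zhang, as well as their data-dependent invariant penalty. It also includes variance floors, and the ratio constraints and ratio penalties of Hathaway and Tanaka. Form I includes posterior modes under a fixed prior in which the pairs $(\theta_j,\sigma_j)$ are i.i.d. and independent of the weights. Both forms allow any additional penalty on the order.

### 3.2 The error under penalties of form S or I.

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Let $3\le p\le n$ and $R\ge C\log n$, and let the penalty have form S or I. Then there is $G_0\in\Gamma_p(R)$ under which, with probability at least $1-Cp/n$, every $G\in\Gamma_p$ with finite $pl_n(G)$ and*
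$$h^2(G,G_0)\le c\min(1,pR/n)\tag{9}$$
*satisfies $\sup_{\Gamma_p}pl_n\ge pl_n(G)+R/4$. On this event, no PMLE satisfies (9).*

Taking $R=n$ shows that, for fixed $p\ge3$, no such PMLE is uniformly consistent. Under form S, the proof gives one $G_0$ that defeats all penalties. In particular, it defeats the MLE of the means when the true weights and variances are known.

**Proof.** We use small absolute constants $c_1,c_2,c_3$. The constant $c_2$ is fixed in Step 4, $c_1$ is small relative to $c_2$, and $c_3$ is fixed in Steps 2 and 3. The constant in $R\ge C\log n$ is chosen last. Put
$$m=\lfloor(p-1)/2\rfloor,\qquad s=e^{-R},\qquad\delta=s^{1/4},\qquad w=\min\{c_1R/n,\ 1/(2m)\}.$$
Then $p\le4m$ and $w\ge1/n$, and $\delta$ may be taken smaller than any fixed negative power of $n$. It suffices to treat those $G$ with $h^2(G,G_0)\le c_3mw$.

*Step 1. The true mixture.* Draw centres $\xi_1,\dots,\xi_m$ independently from the standard normal law conditioned on $[-1,1]$, and let
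$$f_0(x)=(1-mw)\phi(x)+\sum_{a=1}^m\frac ws\,\psi_2\Big(\frac{x-\xi_a}s\Big).$$
This mixture belongs to $\Gamma_p(R)$. Observations from the first term are *background* observations. Those from the $a$th term of the sum form *cluster* $a$, and we write them as $X_i=\xi_a+sY_i$.

Let
$$U(x)=\{(\theta,\sigma):|\theta-x|<3s,\ s/2<\sigma<2s\}.$$
Under form I, put $V(x)=\sup_{U(x)}v_n$. This extended-real function is lower semicontinuous, and hence measurable. Under form S, put $V=0$. Call $a$ *movable* if more than $p$ background observations $X_i\in[-1,1]$ have $V(X_i)\ge V(\xi_a)$.

We claim that the following hold with probability at least $1-Cp/n$.

(a) The centres and the background observations are pairwise at least $4\delta$ apart.

(b) In every cluster, $\sum_i(1+Y_i^2)\le c_2R$.

(c) At least $3m/4$ clusters are movable.

The variables in (a) are independent given the labels, with densities at most one. So (a) fails with probability at most $16n^2\delta\le1/n$.

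For a given cluster, $E\exp\{\sum_i(1+Y_i^2)/4\}\le e^{Cnw}$. So (b) fails with probability at most $m\exp(Cc_1R-c_2R/4)\le1/n$.

Let $N$ be the number of background observations in $[-1,1]$. Its mean exceeds $n/3$, so $P(N<n/4)\le C/n$. Given $N$, these observations and $\xi_a$ are i.i.d. By exchangeability, $a$ fails to be movable with conditional probability at most $(p+1)/(N+1)$. Markov's inequality now gives (c).

By Fubini's theorem, we can fix the centres so that (a)–(c) still hold with probability at least $1-Cp/n$. This defines $G_0$, and the rest of the proof is deterministic. Note that (b) places each cluster observation within $\delta$ of its centre.

*Step 2. An accurate fit resolves some movable cluster.* Write $g_j=\pi_j\phi(\cdot;\theta_j,\sigma_j)$ for the terms of $f(\cdot;G)$. Call a component *narrow* if $\sigma_j<\delta^2$, and *broad* otherwise. By (1), a broad component has $g_j\le\pi_j\delta^{-2}$ everywhere. A narrow one has $g_j(x)\le\pi_j\delta$ when $|x-\theta_j|\ge\delta$.

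Let $y$ be a centre or a background observation. A narrow component is *attached* to $y$ if $|\theta_j-y|<2\delta$. By (a), each component is attached to at most one such point. Moreover,
$$\sum_{j\text{ not attached to }y}g_j(x)\le\delta^{-2}\qquad\text{for }|x-y|\le\delta.\tag{10}$$
The same inequality holds for the components of $G_0$.

At most $m/4$ centres have more than 16 attached components. At most $m/4$ centres have
$$\int_{|x-\xi_a|\le\delta}\Big\{\sqrt{f(x;G)}-\sqrt{f_0(x)}\Big\}^2dx>8c_3w.$$
By (c), we can fix a movable $a$ with neither property. Let
$$g(y)=\frac sw\sum_{j\text{ attached to }\xi_a}g_j(\xi_a+sy),\qquad L=L(2,16).$$
By (10), the rescaled unattached terms of $G$ and of $G_0$ are each at most $s\delta^{-2}/w\le n\delta^2$ in total on $[-L,L]$. Therefore
$$\Big\{\int_{-L}^L(\sqrt g-\sqrt{\psi_2})^2\Big\}^{1/2}\le\sqrt{8c_3}+2\delta\sqrt{2Ln}\le L^{-1/2}.$$
Lemma 4 gives two distinct components, which we call 1 and 2, with
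$$w/64<\pi_j<2w,\qquad(\theta_j,\sigma_j)\in U(\xi_a),\qquad j=1,2.\tag{11}$$

*Step 3. Component 1 is not needed away from the cluster.* Remove from $[-1,1]$ the points within $\delta$ of the mean of a narrow component. The remaining set has length at least one, and $f_0>0.12$ on it. Since $c_3$ is small, it contains a point $x_0$ with $f(x_0;G)\ge0.1$. Hence some broad component $j_0$ has $g_{j_0}(x_0)\ge1/(20p)$.

Put $u=(x_0-\theta_{j_0})/\sigma_{j_0}$. Since $\sigma_{j_0}\ge\sqrt s$, we have $e^{-u^2/2}\ge\sqrt s/(20p)$. The inequality $(u+v)^2\le2u^2+2v^2$ now gives, for all $x$,
$$g_{j_0}(x)\ge g_{j_0}(x_0)\,e^{-u^2/2}\,e^{-(x-x_0)^2/s}\ge s\,e^{-(x-x_0)^2/s}.$$

Suppose that $t=|x-\xi_a|\ge\delta$. Then $|x-x_0|\le t+2\le3t/\delta$. By (11), $g_1(x)\le s^{-1}\exp\{-t^2/(32s^2)\}$. Thus
$$\frac{g_1(x)}{g_{j_0}(x)}\le s^{-2}\exp\Big\{\frac{9t^2}{s^{3/2}}-\frac{t^2}{32s^2}\Big\}\le s^{-2}\exp\Big\{-\frac{1}{64s^{3/2}}\Big\}\le\frac1n.\tag{12}$$

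*Step 4. Moving component 1.* Since $a$ is movable, there is a background observation $X_*\in[-1,1]$ that has no attached component and satisfies $V(X_*)\ge V(\xi_a)$. Form $G'$ by replacing $(\theta_1,\sigma_1)$ with a pair $(\theta',\sigma')\in U(X_*)$, chosen as follows.

- Under form S, take $(X_*,\sigma_1)$.
- Under form I, take a pair with $v_n(\theta',\sigma')\ge v_n(\theta_1,\sigma_1)-1$. One exists because $V(X_*)\ge V(\xi_a)\ge v_n(\theta_1,\sigma_1)$.

In both cases, $p_n(G')\ge p_n(G)-1$.

By (10), $f(X_*;G)\le s^{-1/2}$. By (11), $f(X_*;G')\ge cw/s$. So the log-likelihood of $X_*$ increases by at least $R/2-\log n-C$.

At any other observation, the decrease is at most $\log(1+g_1/g_j)$, for any $j\ne1$. Outside cluster $a$, take $j=j_0$. By (12), these decreases add up to at most one. Inside cluster $a$, take $j=2$. By (11), each decrease is at most $C(1+Y_i^2)$. By (b), their sum is at most $R/8$ if $c_2$ is small enough. Altogether,
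$$pl_n(G')-pl_n(G)\ge R/2-R/8-\log n-C\ge R/4.\qquad\square$$

### 3.3 How strongly the penalty must depend on the means.

For $\kappa\ge0$, consider the following condition.

**L($\kappa$).** For each $n$ there is a finite constant $b_n$ such that, for every sample,
$$p_n(G')\ge p_n(G)-\kappa\log(\sigma_{\max}/\sigma_{\min})-b_n$$
whenever $G,G'\in\Gamma_p$ have the same weights and scales, all their means lie in $[-1,1]$, and $1/2\le\sigma_{\max}\le2$.

The sequence $b_n$ may grow arbitrarily fast. Form S satisfies L(0), and so does its sum with any continuous real function of the means.

The tree penalty satisfies L($p-2$) for $p\ge2$. Indeed, let $G$ and $G'$ be as above, with $k\ge2$ components. Then $M(G')\le(k-1)\log2$. Every spanning tree has an edge at the widest component, so
$$M(G)\ge\log\sigma_{\max}+(k-2)\log\sigma_{\min}.$$
We may therefore take $b_n=p\log4$. Theorem 3 will show that the tree penalty is uniformly consistent, so the next result is sharp.

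**Theorem 2.** *Let $p\ge3$, and let $G_s\in\Gamma_p$ have density $\phi(x)/2+\psi_{p-1}(x/s)/(2s)$. There is $c_p>0$ such that, if the penalty satisfies* L($\kappa$) *with $\kappa<p-2$, then for every $n$,*
$$\liminf_{s\to0}P_{G_s}\{\text{no PMLE has }h^2(G,G_s)\le c_p\}\ge P\{\mathrm{Bin}(n,1/3)\ge p-2\}.$$
*In particular, the PMLE is not uniformly consistent on $\Gamma_p$.*

**Proof.** Let $h^2(G,G_s)\le c_p$, with $c_p$ and $s$ small. Apply Lemma 4 to $2sf(sy;G)$, with $\ell=p-1$ and $K=p$. It gives $p-1$ distinct components, which we call $1,\dots,p-1$, with
$$\pi_j>1/(4p^2),\qquad|\theta_j|<ps,\qquad s/2<\sigma_j<2s.$$

Outside $J=[-\sqrt s,\sqrt s]$, these components and the narrow components of $G_s$ have mass $o(1)$ as $s\to0$. So $G$ has a $p$th term $g_p$, and
$$\int_{J^c}(\sqrt{2g_p}-\sqrt\phi)^2\le4c_p+o(1).$$
In particular, $2g_p$ has mass at least $0.1$ on each of $[1,2]$ and $[-2,-1]$. One of these intervals is at distance at least one from $\theta_p$, so (1) gives $\sigma_p\ge1/20$. Thus $g_p$ is bounded, and including $J$ in the integral adds only $o(1)$. Lemma 4 with $\ell=K=1$, applied to $2g_p(y-1)$, now yields
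$$\pi_p>1/4,\qquad|\theta_p|<1/2,\qquad1/2<\sigma_p<2.$$

Fix $n$, and couple the samples for different $s$ as follows. The labels and the background observations do not depend on $s$. The $n_0$ other observations are $sY_i$, with $Y_i$ not depending on $s$. Almost surely, the background observations are distinct and nonzero. With at least the stated binomial probability, $p-2$ of them lie in $[-1,1]$. On that event, form $G'$ by moving the means of components $2,\dots,p-1$ to $p-2$ such observations.

Put $R=\log(1/s)$. The $O(1)$ terms below depend on $n$, $p$, $b_n$, the background observations and the $Y_i$, but not on $s$ or $G$. By (1),
$$l_n(G)\le n_0R+O(1).$$
Under $G'$, component 1 gives each observation $sY_i$ a log-density of at least $R-O(1)$. The moved components do the same for the $p-2$ chosen observations. Component $p$ gives each remaining observation at least $-O(1)$. Since $\sigma_{\max}/\sigma_{\min}\le4/s$, condition L($\kappa$) gives
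$$pl_n(G')\ge pl_n(G)+(p-2-\kappa)R-O(1).$$
So for all sufficiently small $s$, no such $G$ is a PMLE. Fatou's lemma completes the proof. □

## 4. Uniform consistency under the tree penalty.

The tree-penalized log-likelihood is
$$l_n(G)+\sum_j\log\sigma_j-\min_{\mathcal T}\sum_{\{i,j\}\in\mathcal T}\log\max\{\sigma_i,\sigma_j,|\theta_i-\theta_j|\}.$$
A group of overlapping narrow components pays for its small scale once. Narrow components at separate places each pay for it. This removes the gain from the moves in Section 3.

By Lemma 1, the criterion is bounded above on $\Gamma_p$ whenever the observations are distinct. So a PMLE exists almost surely. The map $x\mapsto ax+b$, $a\ne0$, changes $T(G)$ by the constant $-\log|a|$, so the set of PMLEs is equivariant. For $p=1$, the maximizer consists of the sample mean and the sample variance with divisor $n-1$.

### 4.1 The error bound.

**Theorem 3.** *There are absolute constants $C$ and $\lambda_0$ such that the following hold for $n\ge2$.*

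1. *Let $p\le n$, and let $G_0\in\Gamma_p$ be arbitrary. With probability at least $1-Cn^{-3}$, every PMLE $\hat G$ over $\Gamma_p$ with penalty $-T(G)$ satisfies*
$$h^2(\hat G,G_0)\le Cp\log n/n.$$
2. *Let $G_0$ be any mixture with $q\le n$ components, and let $\lambda\ge\lambda_0$. Use the penalty $-T(G)-\lambda k(G)\log n$ over all finite normal mixtures. A PMLE exists almost surely. With probability at least $1-Cn^{-3}$, every PMLE satisfies*
$$h^2(\hat G,G_0)\le\lambda q\log n/n,\qquad k(\hat G)\le2\lambda q.$$

**Proof.** In both parts, write $q=k(G_0)$ and work on the event of Lemma 3. Given $G$ with $k$ components, let $B$ be the set provided by that lemma.

The list $\zeta_B=(\zeta_i)_{i\in B}$ consists of the pairs of $G^*$, possibly with repetitions. By (5) and the first part of Lemma 1,
$$M(X_B)\ge M(\zeta_B)+|B|\log\eta=T(G^*)+\sum_{i\in B}\log s_i+|B|\log\eta.$$
Combine this with the second part of Lemma 1 and with $f_0(X_i)\ge\eta/s_i$. The terms $\log s_i$ cancel, and we get
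$$\sum_{i\in B}\log\frac{f(X_i;G)}{f_0(X_i)}\le T(G)-T(G^*)+|B|\log\frac{k+1}{\eta^2}.\tag{13}$$

We have $|B|\log(k+1)\le(k+q)\log(n+1)$. This is immediate for $k\le n$. For $k>n$, it follows from $|B|\le n$ and $n\log(k+1)\le k\log(n+1)$. Adding (7) to (13) and using (6), we obtain, simultaneously for all finite mixtures $G$,
$$\{l_n(G)-T(G)\}-\{l_n(G^*)-T(G^*)\}\le-2nh^2(G,G_0)+C_0\{k(G)+q\}\log n,\tag{14}$$
where $C_0$ is an absolute constant.

In part 1, $G^*\in\Gamma_p$. So the left side of (14) is at least $-1/n$ at $\hat G$, and the bound follows.

In part 2, take $\lambda_0=C_0+1$. Existence follows from Lemma 1, because $n\log(k+1)-\lambda k\log n$ is bounded above in $k$. Comparing $\hat G$ with $G^*$ in (14) gives
$$2nh^2(\hat G,G_0)+k(\hat G)\log n\le(C_0+\lambda)q\log n+1/n\le2\lambda q\log n.$$
Both conclusions follow. □

### 4.2 Sharpness of the rates.

The order in Theorem 1 is attained by the penalty of form S that imposes the floor $\sigma_j\ge e^{-R}$. Let $G_0\in\Gamma_p(R)$, with $p\le n$. Every admissible $G$ has $f(\cdot;G)\le e^R$, and (5) gives $f_0(X_i)\ge\eta$. The terms omitted from (7) therefore add up to at most $2p(R+10\log n)$. Comparing with $G_0$, every PMLE satisfies
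$$h^2(\hat G,G_0)\le Cp(R+\log n)/n$$
with probability at least $1-Cn^{-3}$. This matches (9) when $R\ge C\log n$.

The order in Theorem 3 cannot be improved by any estimator when $2\le p\le n^{1-\epsilon}$, for fixed $\epsilon>0$. This is a routine application of Fano's inequality (see Tsybakov, 2009, Chapter 2), included for completeness.

**Lemma 5.** *If $2\le p\le n/C$ and $R\ge\log n$, every density estimator has expected squared Hellinger error at least $cp\log(n/p)/n$ at some $G_0\in\Gamma_p(R)$.*

**Proof.** Put $m=p-1$, $K=\lfloor\sqrt{n/m}\rfloor$ and $\sigma=c'\log K/n$, where $c'$ is a small absolute constant. We may assume that $K$ is large, so that $\sigma\ge1/n$. Since $6mK\sigma\le1$, we can choose points $t_{ab}\in[0,1]$, for $a\le m$ and $b\le K$, that are at least $6\sigma$ apart. For $\omega\in\{1,\dots,K\}^m$, let
$$f_\omega=(1-m\sigma)\phi+S_\omega,\qquad S_\omega(x)=\sum_{a=1}^m\phi\Big(\frac{x-t_{a\omega_a}}\sigma\Big).$$
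These mixtures belong to $\Gamma_p(R)$, and $S_\omega\le f_\omega\le1$.

If $\omega_a\ne\omega'_a$, then $f_\omega-f_{\omega'}\ge0.2$ within distance $\sigma$ of $t_{a\omega_a}$. So each differing coordinate contributes at least $\sigma/100$ to the squared Hellinger distance. Greedy selection gives at least $K^m/(2^mK^{m/2})=(K/4)^{m/2}$ words that differ pairwise in at least $m/2$ coordinates.

The Kullback–Leibler divergence of $f_\omega$ from $\phi$ is at most
$$\int\frac{(f_\omega-\phi)^2}{\phi}\le\int\frac{S_\omega^2}\phi\le\int\frac{S_\omega}\phi\le Cm\sigma.$$
By Fano's inequality, any rule for identifying the word has average error probability at least
$$1-\frac{Cc'm\log K+\log2}{(m/2)\log(K/4)}\ge\frac12.$$
The maximal risk is therefore at least $cm\sigma$. □

### 4.3 Possible extensions.

The proof of Lemma 1 uses the fact that each component has a single scale. A multivariate normal component can collapse at different speeds in different directions, and we do not know what should replace $T$ in that case. We have not optimized the constants, and we make no claim about the cost of finding a PMLE.

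## 5. Asymptotic Normality under the Tree Penalty.

We finally check that the tree penalty keeps the pointwise properties that Chen, Tan and Zhang established for variance penalties. Here $G$ is regarded as a vector of $3p-1$ free parameters.

**Theorem 4.** *Let $G_0$ be fixed, with exactly $p$ distinct components of positive weight. Let $\hat G_n$ be a measurable PMLE over $\Gamma_p$ with penalty $-T(G)$. After relabelling the components, $\hat G_n\to G_0$ almost surely, and*
$$\sqrt n(\hat G_n-G_0)\to N(0,I^{-1}(G_0))$$
*in distribution, where $I(G_0)$ is the Fisher information matrix.*

**Proof.** By Theorem 3 and the Borel–Cantelli lemma, $h(\hat G_n,G_0)\to0$ almost surely. Apply the subsequence argument of Lemma 4, with $f_0$ in place of $\psi_\ell$. Each of the $p$ true components is the limit of at least one fitted component. Since at most $p$ components are fitted, the correspondence is one to one, and all parameters converge.

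The model is smooth near $G_0$. The matrix $I(G_0)$ is nonsingular, because nonzero polynomial multiples of distinct normal densities are linearly independent. By the uniform law of large numbers, there are a ball around $G_0$ and a constant $\gamma>0$ such that, with probability tending to one, all eigenvalues of the Hessian of $l_n$ are at most $-2\gamma n$ on the ball. Classical local likelihood theory (see Redner and Walker, 1984) gives, with probability tending to one, a stationary point $\tilde G_n$ of $l_n$ in this ball, and $\tilde G_n$ has the stated limit law.

On the ball, $T$ is a minimum of finitely many Lipschitz functions. It is therefore Lipschitz, with some constant $L_0$. Put $\Delta_n=\|\hat G_n-\tilde G_n\|$. With probability tending to one,
$$\gamma n\Delta_n^2\le l_n(\tilde G_n)-l_n(\hat G_n)\le L_0\Delta_n+1/n.$$
Thus $\Delta_n=O_P(1/n)$, and $\hat G_n$ has the same limit law as $\tilde G_n$. □

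## References

[1] Baraud, Y., Birgé, L. and Sart, M. (2017). A new method for estimation and model selection: ρ-estimation. *Invent. Math.* **207**, 425-517.

[2] Barron, A. R. and Cover, T. M. (1991). Minimum complexity density estimation. *IEEE Trans. Inform. Theory* **37**, 1034-1054.

[3] Chen, J. (2017). Consistency of the MLE under mixture models. *Statist. Sci.* **32**, 47-63.

[4] Chen, J., Tan, X. and Zhang, R. (2008). Inference for normal mixtures in mean and variance. *Statistica Sinica* **18**, 443-465. Earlier version: Consistency of penalized MLE for normal mixtures in mean and variance.

[5] Ciuperca, G., Ridolfi, A. and Idier, J. (2003). Penalized maximum likelihood estimator for normal mixtures. *Scand. J. Statist.* **30**, 45-59.

[6] Compton, S. and Li, J. (2026). Density estimation for Hellinger via minimum-distance estimators: mixtures of Gaussians, log-concave, and more. arXiv:2606.11469.

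[7] Genovese, C. R. and Wasserman, L. (2000). Rates of convergence for the Gaussian mixture sieve. *Ann. Statist.* **28**, 1105-1127.

[8] Ghosal, S. and van der Vaart, A. W. (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *Ann. Statist.* **29**, 1233-1263.

[9] Hathaway, R. J. (1985). A constrained formulation of maximum-likelihood estimation for normal mixture distributions. *Ann. Statist.* **13**, 795-800.

[10] Kruskal, J. B. (1956). On the shortest spanning subtree of a graph and the traveling salesman problem. *Proc. Amer. Math. Soc.* **7**, 48-50.

[11] Lecestre, A. (2023). Robust estimation in finite mixture models. *ESAIM Probab. Stat.* **27**, 402-460.

[12] Maugis, C. and Michel, B. (2011). A non asymptotic penalized criterion for Gaussian mixture model selection. *ESAIM Probab. Stat.* **15**, 41-68.

[13] Ranalli, M., Lindsay, B. G. and Hunter, D. R. (2020). A classical invariance approach to the normal mixture problem. *Statistica Sinica* **30**, 1235-1254.

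[14] Redner, R. A. and Walker, H. F. (1984). Mixture densities, maximum likelihood and the EM algorithm. *SIAM Rev.* **26**, 195-239.

[15] Tanaka, K. (2009). Strong consistency of the maximum likelihood estimator for finite mixtures of location-scale distributions when penalty is imposed on the ratios of the scale parameters. *Scand. J. Statist.* **36**, 171-184.

[16] Tanaka, K. and Takemura, A. (2006). Strong consistency of the maximum likelihood estimator for finite mixtures of location-scale distributions when the scale parameters are exponentially small. *Bernoulli* **12**, 1003-1017.

[17] Teicher, H. (1963). Identifiability of finite mixtures. *Ann. Math. Statist.* **34**, 1265-1269.

[18] Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer, New York.

[19] Wong, W. H. and Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. *Ann. Statist.* **23**, 339-362.

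[20] Yakowitz, S. J. and Spragins, J. D. (1968). On the identifiability of finite mixtures. *Ann. Math. Statist.* **39**, 209-214.
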